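# An Exact Width Law for Malign Generalization in Conditional Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional diffusion model that memorizes its training pairs can lose its diversity at new conditions. Kim and Lee (2026) derived this *malign generalization* for ridge-trained random features on Gaussian data. In this work, we determine how much of it the best features and the best training rule can avoid. Consider a linear readout on $p$ features chosen before the $n$ samples are drawn, with $p\sim\alpha\,n\,d_{\rm eff}$, where $d_{\rm eff}$ is the effective dimension left undetermined by the condition. We show that, as the training loss vanishes, the model explains at most a fraction
$$M(\alpha)=\alpha/e\quad(\alpha\le1),\qquad M(\alpha)=e^{-1/\alpha}\quad(\alpha\ge1)$$
of the within-condition variance explained by the true denoiser. The bound holds at every noise level, for all features, all training rules, and all data generated by a Lipschitz map of Gaussian noise. We further show that it is attained at every $\alpha>0$ in Gaussian denoising and super-resolution, by ridgeless score matching on features that hash the condition. Finally, with $o(n)$ distinct conditions, the fraction drops to zero at every finite $\alpha$.

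## 1 Introduction

Conditional diffusion models are often trained with one sample $x_i$ per condition $y_i$ and then queried at conditions they have never seen. For such data, the denoising score matching (DSM) loss vanishes exactly when the denoiser at each $y_i$ ignores its noisy input and returns $x_i$. At a new condition, however, a good denoiser has to respond to that input.

Kim and Lee (2026) showed that a random-feature model fails to do both. Taking the width to infinity after the proportional limit, they find that the training loss vanishes and that the model explains none of the variation of $x$ given a test condition. Their derivation treats one architecture, one estimator and Gaussian data, and it assumes a Gaussian equivalence principle. They list other conditioning mechanisms and non-Gaussian data as open.

Two questions follow. (i) How much within-condition variance can a memorizing model of a given width retain, if its features and training rule are chosen freely? (ii) How does the answer depend on the condition? Our contributions are as follows:

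- Section 4.1 proves a non-asymptotic lower bound on the test error of every memorizing fixed-feature model. Malign generalization is complete at all widths $p\ll n\,d_{\rm eff}$, far beyond the width of order $n$ at which memorization begins.
- Section 4.2 constructs models that attain the bound. This answers (i): the optimal retained fraction is exactly $M(\alpha)$, and benign overfitting is possible if and only if $p/(n\,d_{\rm eff})\to\infty$.
- Section 4.3 answers (ii). Observing more directions lowers the required width, whereas observing all directions more accurately does not. Unconditional models, and models with $o(n)$ classes, retain nothing at these widths.

### 1.1 Related work

**Memorization and generalization.** George et al. (2025) compute learning curves for unconditional random-feature DSM, and Urfin et al. (2026) extend them to any finite number of noise draws. Latourelle-Vigeant et al. (2026) show that gradient flow with an inner-product kernel forgets the data covariance as its training loss vanishes. Like Kim and Lee (2026), the closest work to ours, these papers analyze a specified model and estimator. Farghly et al. (2026) give an architecture-free obstruction to benign overfitting, which concerns the sample size of unconditional models. We know of no earlier result that optimizes over all feature maps of a given width.

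**Interpolation and missing mass.** In regression, many weak features can absorb label noise at little cost (Bartlett et al., 2020), and Muthukumar et al. (2020) bound the error of the best interpolator. We use that mechanism to store the values $x_i$. The function $M$ comes from a different problem. Berend and Kontorovich (2012) prove that, after $n$ draws from a distribution on $m$ points, the expected mass of the unseen points is at most $M(m/n)$. Our proof extends their inequality from partitions to arbitrary linear spaces of functions, and then to approximate constraints. Our construction is in effect a Bloom filter (Bloom, 1970) with one hash function.

## 2 Preliminaries

**Diffusion process.** Fix $t>0$ and put $a=e^{-t}$ and $h=1-e^{-2t}$. For a pair $(x,y)$ with $x\in\mathbb R^d$, the noisy input is $x_t=ax+\sqrt h\,\epsilon$, with independent $\epsilon\sim\mathcal N(0,I_d)$. A score model $s_A$ defines the denoiser $x_A=(x_t+h\,s_A(x_t,y))/a$.

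**Conditional score matching.** For i.i.d. pairs $(x_i,y_i)_{i\le n}$, the DSM losses in denoiser form are
$$\mathcal L_{\rm train}(A)=\frac{a^2}{hnd}\sum_{i=1}^n\mathbb E_\epsilon\big\|x_A(ax_i+\sqrt h\,\epsilon,y_i)-x_i\big\|^2,\qquad 
\mathcal L_{\rm test}(A)=\frac{a^2}{hd}\,\mathbb E\|x_A-x\|^2 .$$
Following Kim and Lee (2026), we measure memorization by $\mathcal L_{\rm train}$.

## 3 Problem setup

### 3.1 Data model

Assume $\mathbb E\|x\|^2<\infty$. Let $\mu(y)=\mathbb E[x\mid y]$, and let $\zeta=\mathbb E[x\mid x_t,y]-\mu(y)$ be the centered true denoiser. Define
$$\Gamma(y)=\mathbb E[\zeta\zeta^\top\mid y],\qquad \gamma=\operatorname*{ess\,sup}_y\|\Gamma(y)\|_{\rm op},\qquad d_{\rm eff}=\frac{\mathbb E\|\zeta\|^2}{\gamma}\le d ,$$
and assume $0<\gamma<\infty$. Some results use one of the following properties.

- The data are **$\ell$-Lipschitz** if $x=G(y,\xi)$, where $\xi$ is a standard Gaussian vector of any dimension, independent of $y$, and every $G(y,\cdot)$ is $\ell$-Lipschitz. The dependence on $y$ is unrestricted, and the conditional laws may lie on curved manifolds. The Gaussian Poincaré inequality gives $\gamma\le\ell^2$.
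- The data are **flat** if $\Gamma(y)=\gamma\Pi$ for a fixed orthogonal projector $\Pi$. Then $d_{\rm eff}=\operatorname{rank}\Pi$. For example, this holds if $x-\mu(y)$ is independent of $y$ and has i.i.d. coordinates.

Both properties hold when $x\mid y\sim\mathcal N(\mu(y),\varsigma\Pi)$. This includes the two main cases of Kim and Lee (2026), Gaussian denoising and super-resolution.

### 3.2 Fixed-feature model

We consider scores
$$s_A(x_t,y)=A\,\varphi(x_t,y),\qquad A\in\mathbb R^{d\times p},$$
where $\varphi$ is any square-integrable map into $\mathbb R^p$. It may be random and may depend on the data distribution, but it is independent of the training sample. In particular, it may be a frozen network of any depth, with cross-attention or adaptive normalization. A *training rule* is any measurable, possibly randomized, choice of $\widehat A$ from the sample. It too may depend on the data distribution.

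**Proof techniques.** We reveal the training pairs one at a time. Each pair removes some of the variance that the model can still explain and some of its free dimensions. Two Cauchy–Schwarz inequalities relate these losses, and the resulting recursion gives $M$. The main difficulty is that a small nonzero loss constrains the denoiser only near $x_i$, rather than under the whole conditional law at $y_i$. A log-determinant estimate along the heat flow (Lemma C.1) closes this gap. Gaussian equivalence is not used.

### 3.3 Quantities of interest

We use the conditional-mean error, residual error and prediction variance of Kim and Lee (2026). With $\tilde x_A=x_A-\mathbb E[x_A\mid y]$ and expectations over a test draw,
$$\mathrm{ME}=\tfrac1d\mathbb E\|\mathbb E[x_A\mid y]-\mu\|^2,\qquad 
\mathrm{RE}=\tfrac1d\mathbb E\|\tilde x_A-(x-\mu)\|^2,\qquad 
\mathrm{PV}=\tfrac1d\mathbb E\|\tilde x_A\|^2 .$$
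Then $\mathcal L_{\rm test}=(a^2/h)(\mathrm{ME}+\mathrm{RE})$.

Put $\upsilon^2=d^{-1}\mathbb E\|x-\mu\|^2$ and $\mathrm{PV}_\star=d^{-1}\mathbb E\|\zeta\|^2$. A denoiser that ignores $x_t$ has $\mathrm{RE}=\upsilon^2$, and the true denoiser has $\mathrm{RE}=\upsilon^2-\mathrm{PV}_\star$. We call $(\upsilon^2-\mathrm{RE})/\mathrm{PV}_\star$ the *retained fraction*. Unlike $\mathrm{PV}$, it cannot be raised by adding variation unrelated to $x$.

## 4 Main results

### 4.1 A lower bound for every memorizing model

Let $M$ be as in the abstract, with $M(\infty)=1$. It is $e^{-1}$-Lipschitz and satisfies
$$M(\alpha)=\alpha\max_{0\le\lambda\le1/\alpha}\lambda e^{-\lambda}.\tag{1}$$

**Theorem 4.1.** *Consider any fixed-feature model and any training rule, and put $\alpha=(p+d)/(n\,d_{\rm eff})$.*

*(a) For any data, if $\mathcal L_{\rm train}(\widehat A)=0$ almost surely, then*
$$\mathbb E\,\mathrm{RE}(\widehat A)\ge\upsilon^2-M(\alpha)\,\mathrm{PV}_\star .$$

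*(b) For $\ell$-Lipschitz data, if $\alpha\le\bar\alpha$ and $\mathbb E\,\mathcal L_{\rm train}(\widehat A)\le\delta$ with $0<\delta\le e^{-4}$, then*
$$\mathbb E\,\mathrm{RE}(\widehat A)\ge\upsilon^2-M(\alpha)\,\mathrm{PV}_\star-\frac{C}{(\log(1/\delta))^{1/18}},$$
*where $C$ depends only on $t$, $\ell$ and $\bar\alpha$.*

Appendix B proves (a) and Appendix C proves (b). Since $C$ does not depend on $n$ or $d$, part (b) applies however slowly the training loss tends to zero.

In the proportional regime, $\alpha\to0$. Vanishing training loss then forces $\mathbb E\,\mathrm{RE}\ge\upsilon^2-o(1)$, which matches the limit of Kim and Lee (2026, Proposition D.3). No change of fixed features, regularizer or optimizer improves on their limit while preserving memorization.

**Remark 4.2.** Independence of the features is necessary. For atomless $y$, features that indicate the training conditions give zero training loss and optimal test loss with $p=n+2d$. Part (b) also needs some regularity. If $x$ is uniform on $\{\pm R\}^d$, the training loss of the true denoiser itself tends to zero as $R\to\infty$.

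### 4.2 Attaining the bound

**Theorem 4.3.** *Consider flat data with atomless $y$ and $\mathbb E[\|x-\mu\|^2\mid y]\le Cd$ for a constant $C$. Let $n,d_{\rm eff}\to\infty$ with $d=o(n\,d_{\rm eff})$ and $p/(n\,d_{\rm eff})\to\alpha\in(0,\infty]$. There are features and a training rule with $\mathcal L_{\rm train}(\widehat A)=0$ almost surely and*
$$\mathbb E\,\mathrm{ME}=o(1),\qquad \mathbb E\,\mathrm{PV}=M(\alpha)\mathrm{PV}_\star+o(1),\qquad \mathbb E\,\mathrm{RE}=\upsilon^2-M(\alpha)\mathrm{PV}_\star+o(1).$$
*If $x\mid y\sim\mathcal N(\mu(y),\varsigma\Pi)$ with fixed $\varsigma>0$, the rule can be taken to be the minimizer of the ridge-regularized DSM loss, in the limit of zero ridge.*

The construction, given in Appendix D, hashes $y$ into about $\alpha n$ bins and gives each bin $d_{\rm eff}$ features. In bins that contain a training condition, the denoiser ignores $x_t$. In the other bins it is asymptotically the true denoiser, so the retained fraction is the missing mass of the hash. For $\alpha\ge1$, the bins have equal mass. For $\alpha<1$, a fraction $1-\alpha$ of the conditions is given up, and the remaining bins have mass $1/n$.

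For data satisfying the assumptions of both theorems, the least expected test loss of a memorizing model is therefore
$$\frac{a^2}{h}\Big(\upsilon^2-M(\alpha)\,\mathrm{PV}_\star\Big)+o(1).$$
When $\mathrm{PV}_\star$ is bounded away from zero, this is the optimal test loss if and only if $\alpha=\infty$. The width required for a given retained fraction is as follows.

| Retained fraction | 25% | 50% | 90% | 99% |
|---|---|---|---|---|
| $p/(n\,d_{\rm eff})$ | 0.68 | 1.44 | 9.49 | 99.5 |

### 4.3 Effect of the condition

Kim and Lee (2026) measure the strength of a condition by the ratio SNR of explained to residual variance. In super-resolution, $d_{\rm eff}=d/(1+\mathrm{SNR})$, so the width needed to retain a given fraction shrinks by the factor $1+\mathrm{SNR}$. In Gaussian denoising, $d_{\rm eff}=d$ at every finite SNR, and this width does not change.

The attainability of $M$ also depends on having many distinct conditions.

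**Proposition 4.4.** *In the setting of Theorem 4.1(b), suppose that $y$ takes at most $n_{\rm cl}$ values. Then*
$$\mathbb E\,\mathrm{RE}(\widehat A)\ge\upsilon^2-\ell^2\sqrt{n_{\rm cl}/n}-\frac{C}{(\log(1/\delta))^{1/6}} .$$

For instance, take $x\sim\mathcal N(0,I_d)$ and $p=100\,nd$. In the limit, a memorizing unconditional model retains nothing. If each sample is given an independent uniform tag $y\in[0,1]$, a memorizing model of the same width can retain 99%, although the tag says nothing about $x$.

## 5 Conclusion

Memorization requires a fixed-feature denoiser to suppress its response to $d_{\rm eff}$ directions at each of $n$ conditions. The least cost of doing so at test conditions is given by the maximal missing mass. Malign generalization thus holds for all fixed features below the width $n\,d_{\rm eff}$, and it disappears only gradually above that width.

**Limitations and future work.** First, our statements concern denoising at a fixed time rather than samples from the reverse process. Second, the features in Theorem 4.3 use the data distribution. They show that the bound is sharp, but are not a practical method. Third, the bound need not be sharp for non-flat data, and we do not claim that its dependence on $\delta$ is optimal. Fourth, learned features are outside our model.

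# Appendix

## A Notation and conventions

For matrices, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_*$ the nuclear norm. We treat $\varphi$ as deterministic. Our bounds on $u_n$ below are uniform in $\varphi$, so random features are covered by conditioning.

Subtract from each coordinate of $(\varphi,x_t)$ its conditional mean given $y$. Let $f=(f_1,\dots,f_{p'})^\top$ be an $L^2$-orthonormal basis of the span of the resulting functions, so $p'\le p+d$. Every centered denoiser has the form $\tilde x_A=\Theta f$. Training and test inputs have the same law, so the finitely many linear relations expressing the centered features in this basis also hold almost surely at the training conditions.

Put $W=\mathbb E[f\zeta^\top]=\mathbb E[f(x-\mu)^\top]$. Expanding the square and using Bessel's inequality,
$$d\,\mathrm{RE}=d\upsilon^2-2\operatorname{tr}(\Theta W)+\|\Theta\|^2,\qquad \|W\|^2\le d\,\mathrm{PV}_\star.\tag{A.1}$$
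Since $\Gamma(y)\preceq\gamma I$, Cauchy–Schwarz applied to each coordinate of a vector-valued function $g$ gives
$$\big\|\mathbb E[g\zeta^\top\mid y]\big\|^2\le\gamma\,\mathbb E[\|g\|^2\mid y].\tag{A.2}$$

Both proofs use matrices $I=R_0\succeq R_1\succeq\dots\succeq R_n\succeq0$, where $R_k$ depends on the first $k$ pairs. We write
$$u_k=\frac{\mathbb E\operatorname{tr}(W^\top R_kW)}d,\qquad q_k=\frac{\mathbb E\operatorname{tr}R_k}{nd},\qquad \Delta_k=n(u_k-u_{k+1}),\qquad\beta=\frac{p+d}{nd}.$$
Here $u_k$ measures the variance that can still be explained and $q_k$ the remaining dimensions. Note that $u_0\le\mathrm{PV}_\star\le\gamma$, that $q_k\le\beta\le\alpha$, and that $\gamma\beta=\alpha\,\mathrm{PV}_\star$. A bar denotes an average over $0\le k<n$, so $\bar\Delta\le u_0$.

## B Exact memorization

### B.1 A comparison lemma

**Lemma B.1.** *Let $b,u_\star>0$, let $u_\star\ge u_0\ge\dots\ge u_n\ge0$, and put $\Delta_k=n(u_k-u_{k+1})$. Suppose that $v_k,\rho_k\ge0$, that $\bar\rho\le\rho\le1$, and that*
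$$u_k\le\sqrt{v_k\Delta_k}+\rho_k\quad(k<n),\qquad v_k\le b+\rho-\frac1n\sum_{i<k}u_i\quad(k\le n).$$
*Then $u_n\le u_\star M(b/u_\star)+\big(1+2u_\star(b+2)\big)\rho^{1/3}$.*

*Proof.* By continuity we may assume $\rho>0$. Set
$$b'=b+\rho+\rho^{1/3},\qquad w_k=b'-\frac1n\sum_{i<k}u_i\ge v_k+\rho^{1/3},\qquad\lambda_k=\frac{u_k}{w_k}.$$
Then $w_{k+1}=w_k(1-\lambda_k/n)$. The first hypothesis gives $w_k\Delta_k\ge(u_k-\rho_k)_+^2\ge u_k^2-2u_\star\rho_k$. Hence
$$u_{k+1}\le u_k\Big(1-\frac{\lambda_k}n\Big)+\frac{2u_\star\rho_k}{nw_k},\qquad\text{so}\qquad\lambda_{k+1}\le\lambda_k+\frac{2u_\star\rho_k}{n\rho^{2/3}}.$$
Let $\lambda=\min_{k\le n}\lambda_k\le u_\star/b'$. Then $\lambda_n\le\lambda+2u_\star\rho^{1/3}$ and $w_n\le b'e^{-\lambda}$. By (1),
$$u_n=\lambda_nw_n\le u_\star M(b'/u_\star)+2u_\star b'\rho^{1/3}.$$
The claim follows because $M$ is $e^{-1}$-Lipschitz and $b'-b\le2\rho^{1/3}$. ∎

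### B.2 Proof of Theorem 4.1(a)

Let $R_k$ be the orthogonal projector onto
$$\{\theta\in\mathbb R^{p'}:\theta^\top f(\cdot,y_i)=0\text{ Lebesgue-a.e. for all }i\le k\}.$$
Zero training loss makes each $x_{\widehat A}(\cdot,y_i)$ constant almost everywhere, so its centered version vanishes. Thus $\Theta=\Theta R_n$, and (A.1) gives $\mathbb E\,\mathrm{RE}\ge\upsilon^2-u_n$.

Fix $k<n$. Put $P=R_k-R_{k+1}$, which is a projector, and $J=R_k\,\mathbb E[f\zeta^\top\mid y=y_{k+1}]$. Since $R_{k+1}f(\cdot,y_{k+1})=0$, we have $J=PJ$. Therefore
$$\operatorname{tr}(W^\top J)\le\|PW\|\,\|J\|,\qquad\operatorname{tr}(W^\top J)\le\sqrt{\operatorname{rank}P}\;\|W^\top J\|.$$
The matrix $R_k$ is independent of $y_{k+1}$, so orthonormality and (A.2) give
$$\mathbb E\operatorname{tr}(W^\top J)=du_k,\qquad\mathbb E\|J\|^2\le\gamma ndq_k,\qquad\mathbb E\|W^\top J\|^2\le\gamma du_k.$$
Also $\mathbb E\|PW\|^2=d\Delta_k/n$ and $\mathbb E\operatorname{rank}P=nd(q_k-q_{k+1})$. Cauchy–Schwarz now yields
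$$u_k\le\sqrt{\gamma q_k\Delta_k},\qquad u_k\le\gamma n(q_k-q_{k+1}).$$
Sum the second inequality and apply Lemma B.1 with $v_k=\gamma q_k$, $b=\gamma\beta$, $u_\star=\mathrm{PV}_\star$ and $\rho=0$. This gives $u_n\le M(\alpha)\mathrm{PV}_\star$. ∎

## C Approximate memorization

Throughout this appendix,
$$L=\tfrac12\log(1/\delta)\ge2,\qquad\kappa=e^L,\qquad\vartheta=\tfrac14L^{5/6},$$
so that $L-2\vartheta\ge L/2\ge1$. Constants $C$ depend only on $t,\ell,\bar\alpha$.

### C.1 Stability of the dominant eigenspace

The next lemma compares the covariance $S$ of a feature vector around one sample with its correlation $J$ with the data over the whole distribution. If $S$ has a small log-determinant, then $J$ lies almost entirely in directions where $S$ is large.

**Lemma C.1.** *Let $X=G(\xi)\in\mathbb R^d$, with $G$ $\ell$-Lipschitz and $\xi$ standard Gaussian, and let $Z=aX+\sqrt h\,\epsilon$. Let $\psi$ be vector-valued with $\mathbb E\|\psi(Z)\|^2<\infty$, and put*
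$$S=\operatorname{Cov}(\psi(Z)\mid X),\qquad J=\mathbb E[\psi(Z)(X-\mathbb EX)^\top],\qquad N=\mathbb E\log\det(I+\kappa S).$$
*There is a random symmetric matrix $0\preceq Q\preceq I$, jointly distributed with $X$, such that*

1. $\mathbb E[Q^2\mid X]\preceq2e^{2\vartheta}S$;
2. $(L-2\vartheta)\,\mathbb E\operatorname{rank}Q\le N$;
3. $\mathbb E\|(I-Q)J\|_*\le C\Big(de^{-\vartheta/2}+\vartheta^{-1}\sqrt{N\,\mathbb E\|\psi(Z)\|^2}\Big)$.

*Proof.* **Heat flow.** Let $B$ be a standard Brownian motion independent of $\xi$. Put $Z_s=aX+B_s$, so that we may take $Z=Z_h$, and let $\mathcal F_s$ be generated by $\xi$ and $(B_u)_{u\le s}$. For $0<s<h/2$, define
$$F(z)=\mathbb E\psi(z+B_{h/2}),\qquad\Phi=\tfrac h2\,\nabla F\,\nabla F^\top,\qquad\Phi_s(z)=\mathbb E\Phi(z+B_{h/2-s}),$$
where the Jacobian $\nabla F$ has $d$ columns. Since $\nabla F(z)=\frac2h\mathbb E[\psi(z+B_{h/2})B_{h/2}^\top]$, Bessel's inequality gives $\Phi(z)\preceq\operatorname{Cov}\psi(z+B_{h/2})$.

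These functions are finite and smooth. Indeed, $\psi$ is square-integrable under some Gaussian of covariance $hI$, hence under every Gaussian of covariance $h'I$ with $0<h'<h$. The law of total variance gives
$$\mathbb E[\Phi_s(Z_s)\mid X]\preceq S.\tag{C.1}$$
Put $H_s=I+\kappa\Phi_s$ and $Y_s=\log\det H_s(Z_s)\ge0$. Concavity and monotonicity of $\log\det$, with (C.1), give $\mathbb EY_s\le N$.

**Concentration of $\log H_s$.** The matrix $H_s$ solves the backward heat equation. By Itô's formula, $Y_s$ has drift $-\frac12\mathcal I_s$, where
$$\mathcal I_s=\sum_{j=1}^d\big\|H_s^{-1/2}(\partial_jH_s)H_s^{-1/2}\big\|^2(Z_s).$$
Thus $Y_s+\frac12\int_{h/4}^s\mathcal I_u\,du$ is a nonnegative local martingale on $[h/4,h/2)$, and $\mathbb E\int_{h/4}^{h/2}\mathcal I_s\,ds\le2N$. If $\sigma$ is independent and uniform on $[h/4,h/2)$, then $\mathbb E\,\mathcal I_\sigma\le8N/h$.

In an eigenbasis of a positive definite $H$, the derivative of $\log H$ multiplies entry $(i,j)$ by
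$$\frac{\log\lambda_i-\log\lambda_j}{\lambda_i-\lambda_j}\le(\lambda_i\lambda_j)^{-1/2}.$$
Hence $\sum_j\|\partial_j\log H_s\|^2(Z_s)\le\mathcal I_s$. This is the exponential metric increasing property (Bhatia, 2003). Moreover, $Z_s$ is a $\sqrt{\ell^2+1}$-Lipschitz function of a standard Gaussian vector. For an independent copy $(Z'_s)$ of $(Z_s)$, the Gaussian Poincaré inequality therefore gives
$$\mathbb E\|\log H_\sigma(Z_\sigma)-\log H_\sigma(Z'_\sigma)\|^2\le CN.\tag{C.2}$$

**The matrix $Q$.** Let $\chi$ equal $0$ below $L-2\vartheta$, equal $1$ above $L-\vartheta$, and be linear in between. Set
$$Q=\chi(\log H_\sigma(Z_\sigma)),\qquad Q'=\chi(\log H_\sigma(Z'_\sigma)).$$
A scalar Lipschitz function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm, as one sees by expanding in the two eigenbases. By (C.2), $\mathbb E\|Q-Q'\|^2\le CN/\vartheta^2$.

Consider an eigenvector of $\Phi_\sigma(Z_\sigma)$ with eigenvalue $\phi$. If $Q$ is nonzero on it, then $\log(1+\kappa\phi)>L-2\vartheta$, and so $\phi\ge e^{-2\vartheta}/2$. This gives $Q^2\preceq2e^{2\vartheta}\Phi_\sigma(Z_\sigma)$ and $(L-2\vartheta)\operatorname{rank}Q\le Y_\sigma$. Claims 1 and 2 follow from (C.1) and $\mathbb EY_\sigma\le N$. If $I-Q$ is nonzero on the eigenvector, then $\phi\le e^{-\vartheta}$. Thus
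$$(I-Q)\Phi_\sigma(Z_\sigma)(I-Q)\preceq e^{-\vartheta}I.\tag{C.3}$$

**The matrix $J$.** We use the Gaussian covariance identity (Nourdin and Peccati, 2012, Section 2.9). For $g_1,g_2$ in the Gaussian Sobolev space $W^{1,2}$, with $\mathsf P_u$ the Ornstein–Uhlenbeck semigroup,
$$\operatorname{Cov}(g_1(\xi),g_2(\xi))=\int_0^\infty e^{-u}\,\mathbb E\langle\nabla g_1,\mathsf P_u\nabla g_2\rangle\,du.$$
Apply it, conditionally on $B$, to the coordinates of $F(aG(\xi)+B_{h/2})$ and $G(\xi)$. This gives
$$J=\mathbb E[\nabla F(Z_{h/2})\,\tau],\qquad\tau=a\nabla G\int_0^\infty e^{-u}(\mathsf P_u\nabla G)^\top du,\qquad\|\tau\|_{\rm op}\le\ell^2.$$
Let $D_s=\mathbb E[\nabla F(Z_{h/2})\mid\mathcal F_s]$. Since $\tau$ depends only on $\xi$, we have $J=\mathbb E[D_s\tau]$ for each $s$. Jensen's inequality gives $D_sD_s^\top\preceq\frac2h\Phi_s(Z_s)$, and hence $\mathbb E\|D_\sigma\|^2\le\frac2h\mathbb E\|\psi(Z)\|^2$.

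The matrices $Q$ and $Q'$ have the same law, and $Q'$ is independent of $(D_\sigma,\tau)$ given $\sigma$. Therefore
$$\mathbb E\|(I-Q)J\|_*\le\ell^2\,\mathbb E\|(I-Q')D_\sigma\|_*\le\ell^2\,\mathbb E\|(I-Q)D_\sigma\|_*+\ell^2\,\mathbb E\big[\|Q-Q'\|\,\|D_\sigma\|\big].$$
The first term is at most $Cde^{-\vartheta/2}$ by (C.3), because $D_\sigma$ has $d$ columns. Cauchy–Schwarz bounds the second term and proves claim 3. ∎

### C.2 Proof of Theorem 4.1(b)

**Reduction to a resolvent.** Define
$$U_i=\operatorname{Cov}_\epsilon f(ax_i+\sqrt h\,\epsilon,y_i),\qquad R_k=\Big(I+\frac\kappa n\sum_{i\le k}U_i\Big)^{-1}.$$
The mean squared error at the $i$th pair is at least the variance $\operatorname{tr}(\Theta U_i\Theta^\top)$. By (A.1),
$$d\,\mathrm{RE}+\frac{\kappa hd}{a^2}\mathcal L_{\rm train}\ge d\upsilon^2-2\operatorname{tr}(\Theta W)+\operatorname{tr}(\Theta R_n^{-1}\Theta^\top)\ge d\upsilon^2-\operatorname{tr}(W^\top R_nW).$$
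Since $\kappa\delta=e^{-L}$,
$$\mathbb E\,\mathrm{RE}\ge\upsilon^2-u_n-Ce^{-L}.\tag{C.4}$$
It remains to verify the hypotheses of Lemma B.1.

**Adding one pair.** Fix $k<n$, and condition on the first $k$ pairs and on $y=y_{k+1}$. Put
$$T=\sqrt n\,W^\top R_k^{1/2},\qquad\psi_2=n^{-1/2}R_k^{1/2}f(\cdot,y),\qquad\psi_1=T\psi_2 .$$
Apply Lemma C.1 to $X=x_{k+1}$ and the stacked vector $\psi=(\psi_1;\psi_2)$. Write $J=(J_1;J_2)$, so that $J_1$ is $d\times d$, and let $S_2$ be the block of $S$ belonging to $\psi_2$. From now on, expectations also run over the conditioning variables. Orthonormality, $R_k^2\preceq R_k$ and (A.2) give
$$\mathbb E\operatorname{tr}J_1=du_k,\qquad\mathbb E\|J_1\|^2\le\gamma du_k,\qquad\mathbb E\|J_2\|^2\le\gamma dq_k,\qquad\mathbb E\|\psi\|^2\le Cd.\tag{C.5}$$

We have $R_{k+1}=R_k^{1/2}(I+\kappa S_2)^{-1}R_k^{1/2}$. Define
$$\Lambda=T\kappa S_2(I+\kappa S_2)^{-1},\qquad\widehat\Lambda=[\,I_d,\,-\Lambda\,],\qquad\Xi=\operatorname{tr}(\Lambda T^\top).$$
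Then $\Xi=n\operatorname{tr}(W^\top(R_k-R_{k+1})W)$, so $\mathbb E\,\Xi=d\Delta_k$. Since $\widehat\Lambda\psi=T(I+\kappa S_2)^{-1}\psi_2$,
$$\|\Lambda\|^2+\kappa\operatorname{tr}(\widehat\Lambda S\widehat\Lambda^\top)=\operatorname{tr}\big(T(\kappa^2S_2^2+\kappa S_2)(I+\kappa S_2)^{-2}T^\top\big)=\Xi.\tag{C.6}$$
The Schur complement of $I+\kappa S_2$ in $I+\kappa S$ is $I_d+\Lambda T^\top$. Hence
$$\log\det(I+\kappa S)\le\log\det R_k-\log\det R_{k+1}+\Xi.\tag{C.7}$$

**Summing the log-determinants.** We telescope (C.7), as in the elliptical potential argument (Abbasi-Yadkori et al., 2011). For $z\ge0$,
$$\log(1+\kappa z)-L\frac{\kappa z}{1+\kappa z}=\frac{\log(1+\kappa z)}{1+\kappa z}+\frac{\kappa z}{1+\kappa z}\log\Big(\frac1\kappa+z\Big)\le1+z.$$
Apply this to the eigenvalues of $n^{-1}\sum_{i\le k}U_i$, whose expected trace is at most $p'$. We obtain
$$-\mathbb E\log\det R_k\le L(p'-\mathbb E\operatorname{tr}R_k)+2p'.$$
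At step $k$, put $N_k=d^{-1}\mathbb E\log\det(I+\kappa S)$, $\nu=\|(I-Q)J\|_*$ and $\nu_k=d^{-1}\mathbb E\nu$. Summing (C.7) gives
$$\frac1n\sum_{i<k}N_i\le L(\beta-q_k)+C\qquad(k\le n).\tag{C.8}$$
In particular $\bar N\le CL$. Claim 3 of Lemma C.1, (C.5) and Cauchy–Schwarz then give
$$\bar\nu\le C\big(e^{-\vartheta/2}+\sqrt L/\vartheta\big)\le CL^{-1/3}.\tag{C.9}$$

**Loss of explained variance.** Let $P_1$ project $\mathbb R^d$ onto the right singular vectors of $(I-Q)J$ with singular value at most $1$. Then $\operatorname{rank}(I-P_1)\le\nu$ and $\|(I-Q)JP_1\|^2\le\nu$. Using $J_1=\Lambda J_2+\widehat\Lambda J$,
$$\begin{aligned}\operatorname{tr}J_1&=\operatorname{tr}(\Lambda J_2P_1)+\operatorname{tr}(J_1(I-P_1))+\operatorname{tr}(\widehat\Lambda QJP_1)+\operatorname{tr}(\widehat\Lambda(I-Q)JP_1)\\&\le\|\Lambda\|\|J_2\|+\sqrt\nu\,\|J_1\|+\|\widehat\Lambda Q\|\|J\|+\sqrt\nu\,\|\widehat\Lambda\|.\end{aligned}$$
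By (C.6), $\mathbb E\|\Lambda\|^2\le d\Delta_k$ and $\mathbb E\|\widehat\Lambda\|^2\le d(1+\Delta_k)$. The matrix $\widehat\Lambda$ is determined by $X$ and the conditioning variables. Claim 1 of Lemma C.1 and (C.6) therefore give
$$\mathbb E\|\widehat\Lambda Q\|^2\le2e^{2\vartheta-L}d\Delta_k\le2e^{-L/2}d\Delta_k.$$
Taking expectations and using (C.5),
$$u_k\le\sqrt{\gamma q_k\Delta_k}+\rho_k,\qquad\rho_k=C\sqrt{(\nu_k+e^{-L/2})(1+\Delta_k)}.\tag{C.10}$$
By (C.9), $\bar\Delta\le\ell^2$ and Cauchy–Schwarz, $\bar\rho\le CL^{-1/6}$.

**Loss of dimensions.** Let $P_2$ project $\mathbb R^d$ onto the row space of $QJ$. Then $\operatorname{rank}P_2\le\operatorname{rank}Q$ and $J(I-P_2)=(I-Q)J(I-P_2)$. It follows that
$$\operatorname{tr}J_1\le\sqrt{\operatorname{rank}Q}\,\|J_1\|+\nu\le\frac\gamma2\operatorname{rank}Q+\frac{\|J_1\|^2}{2\gamma}+\nu.$$
By (C.5) and claim 2 of Lemma C.1, $u_k\le\gamma N_k/(L-2\vartheta)+2\nu_k$. Sum this inequality, and use (C.8), (C.9) and $L/(L-2\vartheta)\le1+L^{-1/6}$. The result is
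$$\frac1n\sum_{i<k}u_i\le\gamma\beta-\gamma q_k+CL^{-1/6}\qquad(k\le n).\tag{C.11}$$

**Conclusion.** Inequalities (C.10) and (C.11) are the hypotheses of Lemma B.1 with $v_k=\gamma q_k$, $b=\gamma\beta$, $u_\star=\mathrm{PV}_\star$ and $\rho=CL^{-1/6}$. If $\rho\le1$, the lemma gives
$$u_n\le M(\alpha)\mathrm{PV}_\star+CL^{-1/18}.$$
If $\rho>1$, this bound holds after enlarging $C$, because $u_n\le\ell^2$. Substituting into (C.4) finishes the proof. ∎

### C.3 Proof of Proposition 4.4

Let $\pi_c>0$ be the probability of class $c$. By Bessel's inequality,
$$\big\|\mathbb E[f\zeta^\top\mathbf 1_{y=c}]\big\|^2\le\mathbb E[\|\zeta\|^2\mathbf 1_{y=c}]\le\pi_c\gamma d.$$
Since $R_k\preceq I$,
$$\mathbb E\|J_2\|^2\le\frac1n\sum_c\pi_c^{-1}\big\|\mathbb E[f\zeta^\top\mathbf 1_{y=c}]\big\|^2\le\frac{\gamma d\,n_{\rm cl}}n.$$
Thus (C.10) holds with $n_{\rm cl}/n$ in place of $q_k$. Averaging over $k$ gives
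$$u_n\le\sqrt{\gamma\bar\Delta\,n_{\rm cl}/n}+\bar\rho\le\ell^2\sqrt{n_{\rm cl}/n}+CL^{-1/6}.$$
Now apply (C.4). ∎

## D Proof of Theorem 4.3

**Hashing the condition.** Write $r=d_{\rm eff}$, $K=\lceil n\sqrt r\rceil$ and $m=\lfloor(p-K-2d)/r\rfloor-1$. Then $K/n\to\infty$ and $m/n\to\alpha$. Since $y$ is atomless, there are measurable functions $b(y)\in\{0,\dots,m\}$ and $\omega(y)\sim\mathcal N(0,I_K)$ such that each of the bins $1,\dots,m$ has probability $1/\max(m,n)$. Bin $0$ takes the remaining mass.

Call a bin *empty* if it contains no training condition, and let $\pi$ be the total mass of the empty bins. Bin $0$ contributes at most $\max_{0\le z\le1}z(1-z)^n\le1/n$ to $\mathbb E\pi$. Hence
$$\mathbb E\pi=\frac m{\max(m,n)}\Big(1-\frac1{\max(m,n)}\Big)^n+O(1/n)\longrightarrow M(\alpha).$$

**Storing the samples.** Let $\Omega$ have columns $\omega(y_i)$, and let $E$ have columns $x_i-\mu(y_i)$. The least-norm solution of $V\Omega=E$ is $V=E(\Omega^\top\Omega)^{-1}\Omega^\top$, which exists almost surely. Given the conditions, the columns of $E$ are independent and centered. The formula for the mean of an inverse Wishart matrix then gives
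$$\frac1d\mathbb E\|V\|^2\le C\,\mathbb E\operatorname{tr}(\Omega^\top\Omega)^{-1}=\frac{Cn}{K-n-1}\longrightarrow0.$$

**The model.** Take as features the coordinates of $x_t$, $\mu(y)$ and $\omega(y)$, together with the $r$ coordinates of $\mathbf 1_{b(y)=j}\,\zeta$ in $\operatorname{range}\Pi$ for each $j$. There are at most $p$ of them, and we pad with zeros. Choose the readout for which
$$x_{\widehat A}=\mu(y)+V\omega(y)+\mathbf 1\{b(y)\text{ is empty}\}\,\zeta.\tag{D.1}$$
At $y_i$ this equals $x_i$ for every noisy input, so the training loss is zero. By flatness,
$$\mathrm{ME}=\|V\|^2/d,\qquad\mathrm{PV}=\pi\,\mathrm{PV}_\star,\qquad\mathrm{RE}=\upsilon^2-\pi\,\mathrm{PV}_\star.$$
Taking expectations proves the first statement.

**Ridgeless score matching.** In the Gaussian case, put $\eta=x_t-a\mu(y)$ and $\theta_\star=h/(a^2\varsigma+h)$, so that $\zeta=(1-\theta_\star)\Pi\eta/a$. Let $N_{\rm occ}$ be the number of occupied bins, and define $w>0$ by $w^2\,\mathbb EN_{\rm occ}=h/(a^2\varsigma)$. Using orthonormal coordinates in $\ker\Pi$ and $\operatorname{range}\Pi$, take the model
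$$s_A=A_\perp(I-\Pi)\eta+wA_\parallel\Pi\eta+\sum_{j=0}^mA_j\mathbf 1_{b(y)=j}\Pi\eta+A_\omega\omega(y),$$
which again has at most $p$ features.

The target score at $y_i$ is $-\eta/h+a(x_i-\mu(y_i))/h$. Both it and the model are affine in $\eta$, so the training loss vanishes exactly when
$$A_\perp=-\frac{I-\Pi}h,\qquad wA_\parallel+A_j=-\frac\Pi h\ \text{ for occupied }j,\qquad A_\omega\Omega=\frac ahE.$$
As the ridge tends to zero, the ridge minimizer converges to the least-norm solution of these equations. That solution has $A_\omega=aV/h$, has $A_j=0$ for empty bins, and has
$$wA_\parallel=-\frac\theta h\Pi,\qquad\theta=\frac{w^2N_{\rm occ}}{1+w^2N_{\rm occ}}.$$
Its denoiser is (D.1) with $\zeta$ multiplied by the bounded factor $(1-\theta)/(1-\theta_\star)$.

The occupancy indicators are negatively correlated, so $\operatorname{Var}N_{\rm occ}\le\mathbb EN_{\rm occ}$. Also $\mathbb EN_{\rm occ}\ge(1-e^{-1})\min(m,n)\to\infty$. Hence $\theta\to\theta_\star$ in probability, and the three limits follow by bounded convergence. ∎
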